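# Freezing and Localisation of Maximum Entropy Path Ensembles on Nearest-Neighbour Graphs of Large Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the EntroPath dissimilarity $D^{(k)}_{ij}=-\log[(A/\lambda_{\max})^k]_{ij}$ when the sample size $n$ grows and the number $K$ of nearest neighbours stays fixed. The sample is Poisson, with a smooth positive density $\rho$, on a flat torus of dimension $d\ge2$ or on a closed submanifold of dimension 2 or 3. We take $K$ to be a sufficiently large constant and assume that edge weights are bounded below.

On the giant component we find two regimes. At depth $k\sim Tn^{1/d}$, with $T$ above a finite threshold, $n^{-1/d}D^{(k)}$ converges uniformly to a positive multiple of the geodesic distance of $\rho^{2/d}g$. The limit is linear in distance and does not depend on $T$. At depths beyond $n^{1/d+O(\log K/K)}$, which include the heat-kernel scale, the limit is instead the length of the detour through one random hub. The Perron vector decays exponentially from that hub at the same rate. No choice of depth and scale factor recovers squared distance. For the self-tuning Gaussian kernel, whose weights are not bounded below, we prove the linear limit as $n\to\infty$ and then $T\to\infty$.

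## 1 Introduction

**Motivation.** Rola's EntroPath [1] embeds data by summing over all $k$-step walks in a nearest-neighbour graph. It normalises by the top eigenvalue, as in the maximum entropy random walk (MERW) [2]. Its guarantee assumes that the graph operators converge spectrally to a Schrödinger operator with bounded potential. Varadhan's formula [3] then identifies the logarithm of the walk sum with squared geodesic distance.

That assumption requires degrees that tend to infinity. The method is run with a fixed neighbourhood size, however, and [1] presents this as one of its advantages. With $K$ fixed, the irregularity of the graph never averages out. Rare arrangements of points carry far more walks than typical ones, and they determine $\lambda_{\max}$. It is not clear that the dissimilarity then measures anything geometric.

We show that it does, by a mechanism unrelated to the heat kernel. Relative to $\lambda_{\max}$, travel through typical territory has a fixed cost per unit length. Waiting is almost free, because a walk can spend its spare steps in a nearly optimal island. Once there are enough steps for the journey, further steps change nothing to leading order. At much larger depths the small differences between islands matter, and the best island wins.

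**Contributions.** We work under Assumption 2.1, with $K$ a large constant. The first three results require weights bounded below.

- We prove that the dissimilarity is uniformly consistent for a multiple of the density-weighted geodesic distance. The limit is exactly constant over a range of depths of order $n^{1/d}$.
- We prove that the Perron vector localises at a single point of the manifold, and identify its exponential profile. Beyond depth $n^{1/d+O(\log K/K)}$ the dissimilarity retains only the distances to that point.
- We show that no sequence of depths and scale factors recovers squared distance.
- We extend the linear limit, in iterated form, to the Gaussian kernel of [1, Algorithm 1].

The graph is not monotone in the sample, and we know neither the optimal islands nor their probabilities. The proofs need neither. They rest on *vacancies*: places where a point can be inserted without changing any existing neighbour list.

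**Paper organisation.** Section 2 defines the model. Section 3 states the results and sketches the argument. Section 4 discusses related work, and Section 5 lists limitations. The appendices contain the full proofs.

## 2 Maximum Entropy Random Walk at Fixed Degree

### 2.1 Setup and notation

**Assumption 2.1 (Manifold and sample).** The space $(\mathcal M,g)$ is one of the following:

- a flat torus of dimension $d\ge2$, with $\|x-y\|$ its intrinsic distance;
- a closed connected smooth submanifold of Euclidean space, of dimension $d\in\{2,3\}$, with $\|x-y\|$ the ambient distance.

The sample $\{x_i\}$ is a Poisson process of intensity $n\rho$, where $\rho$ is a smooth positive probability density.

Write $d_\rho$ for the geodesic distance of $\rho^{2/d}g$, and $\operatorname{diam}_\rho$ for the corresponding diameter. For uniform sampling, $d_\rho$ is a constant multiple of the geodesic distance $d_{\mathcal M}$.

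Let $\sigma_i$ be the distance from $x_i$ to its $K$-th nearest neighbour. For all $i,j$, including $i=j$, put
$$
A_{ij}=h\Big(\frac{\|x_i-x_j\|}{\sigma_i},\frac{\|x_i-x_j\|}{\sigma_j}\Big)\,\mathbf 1\{\|x_i-x_j\|\le\max(\sigma_i,\sigma_j)\}.
$$
The profile $h:[0,\infty)^2\to(0,1]$ is symmetric, continuous, and Lipschitz in the logarithms of its arguments. Call it *elliptic* if $h\ge h_0>0$.

The unweighted graph is elliptic. So is $h(s,t)=\exp(-\min(s,t,1)^p)$. This is the decay kernel of [4], which [1] uses for single-cell data, restricted to the neighbour graph and symmetrised by the maximum. The self-tuning Gaussian $h(s,t)=e^{-st}$ is not elliptic.

For fixed $K$ the graph need not be connected. We restrict $A$ to its largest component $\mathcal C$. Let $(\lambda_{\max},\psi)$ be the Perron pair there, with $\|\psi\|_2=1$, and let the *hub* $z$ be a vertex maximising $\psi$. The dissimilarity is
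$$
D^{(k)}_{ij}=-\log\big[(A/\lambda_{\max})^k\big]_{ij},\qquad i,j\in\mathcal C .
$$

### 2.2 The spectral edge

Call a configuration in $\mathbb R^d$ *generic* if its pairwise distances are distinct. A cone at $x_i$ of aperture below $60^\circ$ holds at most $K$ points that have $x_i$ among their $K$ nearest neighbours. Degrees are therefore at most $\Delta=C_dK$, and
$$
\lambda_*=\sup\{\|A(X)\|:\ X\subset\mathbb R^d\text{ finite and generic},\ |X|>K\}\le\Delta .
$$
The bound $\|A(X)\|\le\lambda_*$ extends to locally finite generic $X$, since every finite principal submatrix also occurs in a finite configuration.

## 3 Geometric Regimes of the Dissimilarity

**Theorem 3.1 (Freezing and collapse).** Suppose Assumption 2.1 holds and $h$ is elliptic. There are $K_0,C$, depending only on $d$ and $h$, with the following property. For each fixed $K\ge K_0$ we have $\gamma:=C\log K/K<1/d$, and there are $\alpha,T_0\in(0,\infty)$, depending only on $d,K,h$, for which the statements below hold.

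Fix $\delta>0$ and $T_0\operatorname{diam}_\rho<T_1<T_2$. With probability tending to one, for all $i,j\in\mathcal C$:

**(a) Lower bound.** For every $k\ge1$, we have $n^{-1/d}D^{(k)}_{ij}\ge\alpha\,d_\rho(x_i,x_j)-\delta$.

**(b) Frozen regime.** For every $k\in[T_1n^{1/d},T_2n^{1/d}]$,
$$
\boxed{\ \big|n^{-1/d}D^{(k)}_{ij}-\alpha\,d_\rho(x_i,x_j)\big|\le\delta .\ }
$$

**(c) Collapsed regime.** For every $k\ge n^{1/d+\gamma}$,
$$
\big|n^{-1/d}D^{(k)}_{ij}-\alpha\,[\,d_\rho(x_i,z)+d_\rho(z,x_j)\,]\big|\le\delta .
$$
Moreover $\big|n^{-1/d}\log(1/\psi_i)-\alpha\,d_\rho(x_i,z)\big|\le\delta$.

**Corollary 3.2 (Squared distance is not recovered).** In the setting of Theorem 3.1, let $I,J$ be independent uniform vertices of $\mathcal C$, and let $d_*$ be $d_{\mathcal M}$ or $d_\rho$. There are no deterministic $k_n\ge1$ and $c_n>0$ such that $c_nD^{(k_n)}_{IJ}-d_*(x_I,x_J)^2\to0$ in probability.

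**Theorem 3.3 (Gaussian kernel).** Suppose Assumption 2.1 holds, $h(s,t)=e^{-st}$, and $K\ge K_0(d)$ is fixed. There is $\alpha=\alpha(d,K)>0$ such that, for every $\delta>0$ and every sufficiently large $T$,
$$
\mathbb P\Big(\max_{i,j\in\mathcal C}\big|n^{-1/d}D^{(\lceil Tn^{1/d}\rceil)}_{ij}-\alpha\,d_\rho(x_i,x_j)\big|>\delta\Big)\longrightarrow0 .
$$

**Remark 3.4 (Implications for embedding).** EntroPath treats $D$ as a matrix of squared distances. In the frozen regime it therefore embeds $\sqrt{d_\rho}$. Omitting the square root gives $d_\rho$ up to scale, with no need to know $\alpha$. The heat-kernel depth $k\asymp n^{2/d}$ lies in the collapsed regime. None of this contradicts the conditional theorem of [1], whose hypothesis excludes fixed $K$.

*Proof sketch.* Appendix A has seven steps.

**Steps 1–2 (Vacancies and the edge).** Vacancies have positive density in the giant component, and $\lambda_{\max}\to\lambda_*$.

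**Steps 3–4 (Travel).** Filling the vacancies cannot push the norm above $\lambda_*$. So $A/\lambda_*$ is conjugate to a Markov chain that is killed near every vacancy. This gives a positive cost and a bounded travel time per unit length.

**Step 5 (Decay).** A multiscale argument carries the sharp decay rate to energies slightly below $\lambda_{\max}$. Filling a vacancy raises a local eigenvalue, so near-resonances are almost as rare as eigenvalues above $\lambda_{\max}$.

**Step 6 (One island).** Filling a sparse random set of vacancies barely changes the probability of even a rare island, yet raises its eigenvalue. Hence two distant islands rarely tie for first place.

**Step 7** combines these estimates.

## 4 Related Work

**Diffusion distances.** Logarithms of diffusion kernels underlie PHATE [4], HeatGeo [5] and EntroPath [1]. Hashimoto, Alvarez-Melis and Jaakkola [6] derive a graph version of Varadhan's formula from a diffusion limit. In our regime MERW has no such limit.

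**Shortest paths.** Alamgir and von Luxburg [7] identified $d_\rho$ as the limit of hop distance on nearest-neighbour graphs with growing $K$. Bungert, Calder and Roith [8] treat graph distances at the connectivity scale. Shortest paths do not feel the top of the spectrum, which governs both regimes here.

**Maximum entropy random walk.** Burda, Duda, Luck and Waclaw [2] predicted localisation on diluted lattices by a Lifshitz argument. Recent rigorous work covers environments on $\mathbb Z$ [9] and loop-perturbed regular graphs [10]. We know of no earlier limit theorem for MERW on nearest-neighbour graphs with fixed $K$.

**Walks in random potentials.** This is the closest mathematical work. Lyapunov exponents and shape theorems are due to Sznitman [11] and Zerner [12]. Our travel-time bound adapts Sznitman's lattice-animal argument [13]. Ding and Xu [14] proved single-island localisation among Bernoulli obstacles, and they too separate the eigenvalues of competing islands. Biskup and König [15] obtained eigenvalue statistics for doubly exponential potentials. These models are monotone in an independent potential, and their optimal islands are understood. Our vacancy arguments replace both features.

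Step 5 follows the multiscale analysis of [16, 17]. The rerouting argument in Step 1 follows Antal and Pisztora [18].

## 5 Conclusion

For large fixed $K$ and elliptic weights, the maximum entropy path ensemble recovers a geodesic distance, linearly and over a range of depths. Localisation makes this possible, because it makes waiting free. At larger depths the same localisation reduces the geometry to distances from one point.

**Limitations and future work.** The constant $K_0$ is not explicit, so we do not claim the value $K=15$ used in [1]. The restriction to $d\le3$ on curved manifolds enters only in Lemma A.3. For the Gaussian kernel we prove neither exact freezing nor collapse. We also do not identify the limit at depths between the two regimes.

# Appendix

## A Proof of Theorem 3.1

Write $\lambda(U)$ for the top eigenvalue of $A$ restricted to a vertex set $U$, and $d_{\rm gr}$ for graph distance. Put $p_0=(h_0/2\Delta)^2$. "Whp" means with probability tending to one.

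The constants $C_0,c_0$, and the constants $C,c$ up to the end of the proof of Lemma A.1, depend only on $d$. Later constants may also depend on $K,h,\mathcal M,\rho$.

### A.1 Step 1 — Connectivity and vacancies

**The flat model.** Tile $\mathbb R^d$ by unit *blocks*. Cut each block into $M^d$ *cubes* of side $\xi=1/M$, with $M$ odd. Take a Poisson process with mean $\mu=\kappa K$ per cube, so its intensity is $\nu=\mu M^d$. Here $\kappa$ is small and then $M$ is large, both depending only on $d$. Since $A$ is scale invariant, this is only a choice of units. Write $|xy|$ for distance.

A cube is *normal* if it holds between $\mu/2$ and $2\mu$ points. Fix a small $\iota=\iota(d)$. A block, with its centre taken as origin, is a *gadget* if the following hold.

- Every cube except the central one is normal, and its points lie within $\iota$ of its centre.
- The central cube holds $K+1$ points within $\iota$ of each of the $2d$ points $\pm\xi e_l/(10\sqrt d)$. It holds at most one point in the *socket* $B(\xi e_1/(100d),\iota)$, and no other points.

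The group of $K+1$ points on the positive $e_1$-axis is the *port*. It is a clique, and it is joined to the points of the successive cubes along that axis.

A socket point has all its $K$ nearest neighbours in the port. It is not among the $K$ nearest neighbours of any other point. This is clear for points of the $2d$ groups. For $|u|\ge\xi/2$, the best-aligned group centre $c$ and the socket centre $w$ satisfy
$$|u-w|^2-|u-c|^2\ge0.16\,|u|\,\xi/d,$$
so a whole group is closer to $u$ than the socket is. Thus **filling a socket adds a row and a column to $A$ and changes no other entry.**

The *base configuration* is obtained by emptying all sockets. Given it, the sockets are filled independently, with a probability $\pi\in(0,1)$.

A block is *good* if it is a gadget or if all its cubes are normal. Blocks are independently bad with probability at most $e^{-cK}$. A vertex is *$s$-large* if its component has diameter at least $20s$.

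**Lemma A.1 (Connectivity).** Let $K$ be large, and let $s$ be an integer that is large in terms of $K$. For each $x$ there is an event $\Gamma(x,s)$, determined by the base configuration in $B(x,C_0s)$, on which:

1. every edge whose segment meets $B(x,2s)$ has length at most $s/10$, and $B(x,s)$ holds at most $C_0Ks^d$ points;
2. any two $s$-large vertices of $B(x,s)$ are joined by a path of at most $C_0s$ edges inside $B(x,C_0s)$;
3. $B(x,s/2)$ contains at least $c_Ks^d$ gadgets with $s$-large ports, where $c_K>0$.

Let $\Gamma^\circ(x,s)$ be the event that, in addition, at least $(1-\pi)c_Ks^d/2$ of these gadgets have empty sockets. Then $\mathbb P(\Gamma^\circ(x,s))\ge1-e^{-c_0Ks}$.

*Proof.* Call $p\in\mathbb R^d$ *regular* if all cubes meeting $B(p,1/10)$ are normal. Let $v(p)$ be the sample point nearest to $p$. Regular points have two properties.

(R1) The sample points in $B(p,10\xi\sqrt d)$ form a clique, since $B(p,30\xi\sqrt d)$ holds at most $K$ points. So a connected set of regular points yields a connected set of vertices $v(p)$.

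(R2) An edge whose segment contains $p$ has length at most $1/20$, and has an end within two steps of $v(p)$.

To prove (R2), label the ends so that $|uv|\le\sigma_u$. The ball $B(u,|uv|)$ holds at most $K+1$ points, all adjacent to $u$. For each $t\le|uv|$ it contains a ball of radius $t$ containing $p$. For $t=1/20$ that ball would hold too many points. For $t=2\xi\sqrt d$ it holds a point of the clique. If $|uv|<2\xi\sqrt d$, then $u$ is itself in the clique.

*The event.* Call a set of blocks connected if the union of their closures is connected. Fix a small $\theta=\theta(d)$ and put $m=20d\,3^ds$. Require that each connected set of at most $m$ blocks meeting $B(x,30s)$ has at most $\theta s$ bad blocks and at most $2\nu m$ base points. This fails with probability at most
$$Cs^dC^m\big(2^me^{-cK\theta s}+e^{-c\nu m}\big)\le e^{-2c_0Ks}.$$

The *hull* $S$ of a connected set $P$ of blocks is $P$ together with the bad clusters touching it. If $P$ meets $B(x,30s)$ and has at most $10ds$ blocks, then $S$ has at most $\theta s$ bad blocks. Blocks adjacent to $S$ are good. So all points at $\ell^\infty$-distance $1/4$ or $3/4$ from $S$ are regular. Applying (R2) to the hull of one block bounds the edge lengths in (1). Covering $B(x,s)$ by rows of blocks bounds the number of points.

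*Proof of (2).* Let $S$ be the hull of a straight chain of blocks between the two vertices, and let $S^*$ be its closed $1/4$-neighbourhood in $\ell^\infty$. Each component of $\mathbb R^d\setminus S^*$ has connected boundary, because $\mathbb R^d$ is unicoherent. These boundaries consist of regular points.

Both vertices have paths to the unbounded component. By (R1) and (R2), excursions outside $S^*$ can be rerouted along the boundaries. This joins the two vertices by a path within distance $1/2$ of $S$. By (R2), all neighbours of its vertices lie in the set $S^+$ of vertices within distance 1 of $S$, and $|S^+|\le CKs$.

Choose a maximal set of path vertices at mutual distance at least 3 in the graph induced on $S^+$. Their neighbourhoods are disjoint and have size at least $K$, so there are at most $Cs$ of them. Their balls of radius 2 cover the path. The path can therefore be shortened, inside $S^+$, to $C_0s$ edges.

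*Proof of (3).* Take an axis-parallel row of $2s$ blocks centred in $B(x,s/4)$. A bad cluster that surrounds one of its blocks in $B(x,s/2)$ meets the row, and surrounds at most as many blocks of the row as it has itself. So all but $2\theta s$ of these blocks are good and not surrounded.

The exterior boundary of a finite face-connected set of blocks is connected [19]. Each such block is therefore joined to distance $25s$ by face-adjacent good blocks, and hence by a curve of regular points. There are at least $cs^d$ such blocks in all. Given the set of bad blocks, they are independently gadgets with a positive probability. So (3) and the condition on empty sockets fail with probability at most $e^{-c'_Ks^d}$. This is at most $e^{-2c_0Ks}$ for large $s$. ∎

By (2) and (3), if $\Gamma(x,s')$ holds for all $s'\ge s$, then the $s$-large vertices of $B(x,s)$ lie in an infinite component. That component, $\mathcal C_\infty$, is almost surely unique. Writing $\tilde x$ for its vertex nearest to $x$, we get
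$$
\mathbb E\,d_{\rm gr}(\tilde x,\tilde y)^2\le C(1+|xy|)^2. \tag{A.1}
$$
If $\Gamma(y,s)$ holds at all lattice points in and next to a ball, then chaining gives, for $s$-large vertices of that ball,
$$
d_{\rm gr}(u,v)\le C(|uv|+s). \tag{A.2}
$$

Next let $Q=B(x,r)$ with $2C_0s\le r\le s^2$. Let $V_Q$ consist of the vertices reached from some $s$-large $v\in Q$ by a path of at most $C_0s+1$ edges inside $B(v,2C_0s)$. Filling sockets can only enlarge $V_Q$. Put
$$g(s)=p_0^{3C_0s}.$$

**Lemma A.2 (Gain from a vacancy).** Suppose $s$ is large and $\Gamma^\circ(y,s)$ holds at all lattice points of $2Q$. Then there are at least $cs^d$ empty sockets such that filling any one of them raises $\lambda(V_Q)$ by at least $g(s)$.

*Proof.* Let $f\ge0$ be a unit top eigenvector on $V_Q$. Its maximum is at least $|V_Q|^{-1/2}$. Along an edge of $V_Q$ it drops by at most the factor $h_0/\Delta$.

By Lemma A.1, the maximum point is within $2C_0s+1$ steps, inside $V_Q$, of every port vertex of $cs^d$ empty gadgets. Fill one of these with a point $w$, adjacent to a port vertex $v$. The test vector $f+\Delta^{-1}h_0f(v)\mathbf 1_w$ raises the Rayleigh quotient by at least
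$$\frac{h_0^2f(v)^2}{2\Delta}\ge\frac{p_0^{2C_0s+2}}{|V_Q|}\ge g(s).\qquad∎$$

### A.2 Step 2 — The manifold and its spectral edge

On $\mathcal M$ put $L=(n/\nu)^{1/d}$ and $|xy|=L\,d_\rho(x,y)$. The sample then has intensity $\nu$.

**Charts.** Project $B(x,2\log^2n)$ onto the tangent plane, rescale, and replace the last coordinate by the integral of the density along it. In this chart the sample is exactly Poisson with intensity $\nu$. Both $|uv|$ and a constant multiple of $\|u-v\|$ are Euclidean up to a factor $1+n^{-1/(2d)}$.

Step 1 applies in every chart, since its geometric inequalities tolerate additive errors $o(1)$. The degree bound persists because short chords are nearly tangent. Local events always refer to the graph built from the sample in the chart, so events in disjoint regions are independent.

Put
$$c_1=\frac1{4d},\qquad \bar s=\Big\lceil\frac{20\log n}{c_0K}\Big\rceil,\qquad \bar g=g(\bar s).$$
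Then $\bar g\ge n^{-\gamma/2}$ for large $n$, where $\gamma=C(d,h)\log K/K$. Take $K_0$ so large that $\gamma<c_1$.

Let $\mathcal E_n$ be the event that $\Gamma^\circ(y,\bar s)$ holds at all lattice points of $B(x,\log^2n)$, in the chart of each $x$ in a 1-net. It fails with probability at most $n^{-10}$. On $\mathcal E_n$:

- the local graphs agree with the true graph away from the chart boundaries;
- $\mathcal C$ is the set of $\bar s$-large vertices;
- (A.2) holds throughout $\mathcal C$, with $s=\bar s$.

**Coupling.** Two distances in a chart are within the distortion of each other with probability at most $n^{-1/(2d)}\log^Cn$. So with probability at least $1-n^{-c_1}$, the graph in $B(x,\log^2n)$ equals that of the flat model, $\mathcal C$ corresponds to $\mathcal C_\infty$, and the weights agree up to a factor $1+n^{-c_1}$.

**Lemma A.3 (Spectral edge).** For each $\delta>0$, with probability at least $1-n^{-9}$, every ball of radius $\delta L$ contains a set $I\subset\mathcal C$ with $\lambda(I)\ge\lambda_*-\delta$. Moreover $\lambda_{\max}\to\lambda_*$ in probability.

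*Proof.* Choose a finite generic $X$ with $\|A(X)\|>\lambda_*-\delta/2$. Passing to a component, we may assume that its graph is connected. Put a tiny copy of $X$ at the centre of a block whose other cubes are arranged as in a gadget. The neighbour lists of $X$ are unchanged, and the points of the next cube have neighbours in $X$.

With positive probability, a block carries a small perturbation of this pattern and is joined to infinity by good blocks. The coupling, and independence of disjoint charts, give the first claim.

For the upper bound, average the quadratic form of $\psi\mathbf 1_{B(x,r)}$ over $x$, with $r=\frac12\log^2n$. Edges have length at most $\bar s=o(r)$, so
$$\lambda_{\max}\le(1+o(1))\max_x\lambda\big(B(x,\log^2n)\big),$$
where $x$ ranges over the net. On a flat torus the maximum is at most $\lambda_*$.

On a curved manifold we must exclude neighbour patterns that have no flat realisation. Project the sample in $B(x,2\log^2n)$ orthogonally onto the tangent plane and rescale, obtaining points $y_a$. Ambient distances change by $O(L^{-2}\log^6n)=o(t)$, where $t=L^{-1.9}$.

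A *tie* is a triple with centre $a$ and leaves $b,c$ such that $\big||y_a-y_b|-|y_a-y_c|\big|\le5t$. The expected number of pairs of distinct ties is at most $t^2\log^Cn$. This follows from the Mecke formula in three cases.

- One tie has a leaf outside the other. Integrate over this leaf, and then over a leaf of the other tie. Each lies in a shell of width $10t$.
- The ties use the same three points. The triangle is then nearly equilateral. Its third point lies in two transversal shells of width $O(t)$, or within $O(t)$ of the other points.
- The ties have the same leaves, at distance $r$, and different centres. Each centre lies in a slab of width $\min(1,t/r)\log^Cn$. Integrate the square of this width against $r^{d-1}dr$.

Since $d\le3$, we have $nt^2\log^Cn\to0$. So whp no ball of the net contains two ties. Similarly, none contains two points closer than $L^{-1.5}$.

If a ball contains a tie, move one leaf radially by at most $2t$ to reproduce the ambient order. No other comparison changes, and all distances change by a factor $1+o(1)$. After an arbitrarily small further perturbation, we have a generic flat configuration with the same graph and with weights changed by $o(1)$. Hence $\lambda_{\max}\le\lambda_*+o(1)$. ∎

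### A.3 Step 3 — Positive cost and finite travel time

We return to the flat model. Write $G_\lambda=\sum_{k\ge0}(A/\lambda)^k$ on $\mathcal C_\infty$.

**Proposition A.4 (Travel in flat space).** For each $\lambda\in[\lambda_*,2\Delta]$, the entries of $G_\lambda$ are finite, and there is $\alpha(\lambda)\in[c,C]$ such that
$$
\frac1R\max_{u,v\in\mathcal C_\infty\cap B(0,R)}\big|\log G_\lambda(u,v)+\alpha(\lambda)|uv|\big|\to0 \tag{A.3}
$$
in probability as $R\to\infty$.

Put $\alpha_*=\alpha(\lambda_*)$. There is $T_*<\infty$ such that, for each $\delta>0$ and $|xy|=R$, whp
$$
\max_{k\le T_*R}\ \lambda_*^{-k}A^k(\tilde x,\tilde y)\ge e^{-(\alpha_*+\delta)R}. \tag{A.4}
$$

*Proof. The killed chain.* Fill every empty socket with a uniform point. The resulting matrix $A^+$ contains $A$ as a principal submatrix, and $\|A^+\|\le\lambda_*$.

On its infinite component there is a function $\phi>0$ with $A^+\phi\le\lambda_*\phi$. To construct it, fix a vertex $o$ and take a limit of $G^+_\lambda(\cdot,o)/G^+_\lambda(o,o)$ as $\lambda\downarrow\lambda_*$. The limit is positive and finite, because a positive supersolution changes by at most a factor $\lambda/h_0$ along an edge.

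Define a sub-Markov chain on $\mathcal C_\infty$ by
$$p(u,v)=\frac{A_{uv}\phi_v}{\lambda\phi_u}.$$
Each edge has probability at least $p_0$. At each neighbour of an added point, the chain is killed with probability at least $p_0$. If $t(u)$ is the graph distance from $u$ to the added points, it follows that
$$
1\le G_\lambda(u,u)\le p_0^{-t(u)}. \tag{A.5}
$$

*The exponent.* Put
$$
d_\lambda(u,v)=-\log\frac{G_\lambda(u,v)}{\sqrt{G_\lambda(u,u)G_\lambda(v,v)}}
=-\tfrac12\log\big[P_u(\text{hit }v)\,P_v(\text{hit }u)\big].
$$
It satisfies the triangle inequality and $0\le d_\lambda\le Cd_{\rm gr}$. By (A.1), Kingman's theorem and isotropy, $d_\lambda(\tilde x,\tilde y)/|xy|$ converges in probability to a constant $\alpha(\lambda)$.

Whp $\Gamma^\circ(y,\lceil\log R\rceil)$ holds at all lattice points of $B(0,2R)$. Then (A.2) extends the convergence from a finite net to all pairs, and (A.5) makes the diagonal terms negligible. This proves (A.3).

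*Positivity.* Fix a large $s$ and tile space by *cells* of side $s/(2\sqrt d)$. A cell is *nice* if $\Gamma^\circ(\cdot,s)$ holds at its centre. The dependence range, counted in cells, does not grow with $s$. So by a Peierls bound, whp every connected set of $m\ge\sqrt R$ cells meeting $B(0,2R)$ has at least $m/2$ nice cells.

A walk whose polygonal line meets $m$ cells then visits at least $cm$ vertices with $t\le C_0s+1$. From each of these, it dies within $C_0s+1$ steps with probability bounded below. Hence, for $u\in B(0,2R)$ and $m\ge\sqrt R$,
$$
P_u(\text{the chain meets at least }m\text{ cells})\le Ce^{-cm}. \tag{A.6}
$$
Applying this to both hitting probabilities gives $\alpha(\lambda)\ge c$.

*Travel time.* Take $\lambda=\lambda_*$, $u=\tilde0$, and $v=\tilde y$ with $|y|=R$. Let $\mathbb Q$ be the law of the chain from $u$, conditioned to hit $v$ and stopped at the hitting time $\tau$.

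Whp the conditioning event has probability at least $p_0^{d_{\rm gr}(u,v)}\ge e^{-CR}$. By (A.6), for large $C_1$, the event $F$ that the chain meets at most $C_1R$ cells has $\mathbb Q(F)\ge3/4$.

Under $\mathbb Q$, given a first visit to $w$, the expected number of visits to $w$ is at most $G_{\lambda_*}(w,w)$. Apply this at each first visit made before the cell count exceeds $C_1R$. Whp we obtain
$$
E_{\mathbb Q}[\tau;F]\le\max_S\sum_{\mathsf c\in S}W_{\mathsf c},\qquad W_{\mathsf c}=\sum_{w\in\mathsf c\cap\mathcal C_\infty}p_0^{-t(w)}.
$$
Here $S$ ranges over connected sets of at most $CR$ cells containing the origin. By Lemma A.1,
$$
W_{\mathsf c}\le C+C\sum_{s'\ge s}s'^{\,d}p_0^{-C_0s'}\,\mathbf 1\{\Gamma^\circ(\cdot,s')\text{ fails at the centre of }\mathsf c\}.
$$

We use the following bound from [20]. For i.i.d. Bernoulli($q$) weights on $\mathbb Z^d$, the expected maximum weight of a connected set of $m$ sites containing the origin is at most $C_d\,m\,q^{1/d}$.

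For each $s'$, split the cells into $O(s'^{\,d})$ classes within which the indicators are independent. This gives
$$
\mathbb E\max_S\sum_{\mathsf c\in S}W_{\mathsf c}\le CR\Big(1+\sum_{s'}s'^{\,2d}p_0^{-C_0s'}e^{-c_0Ks'/d}\Big).
$$
The series converges for large $K$, because $\log(1/p_0)=O(\log K)$.

So for some finite $T$, we have $\mathbb Q(\tau\le TR)\ge1/2$ with probability at least $1/2$. Replacing $\lambda_*$ by $\lambda_*e^\beta$ multiplies the weight of a walk by $e^{-\beta\tau}$. The exponents in (A.3) are deterministic, so for small $\beta>0$,
$$\alpha(\lambda_*e^\beta)\le\alpha_*+T\beta .$$
Finally,
$$
G_{\lambda_*e^\beta}(u,v)\le\sum_{k\le2TR}\lambda_*^{-k}A^k(u,v)+e^{-2\beta TR}G_{\lambda_*}(u,v).
$$
By (A.3) and the last inequality, the final term is whp negligible against the left side. Taking $\beta<\delta/T$ proves (A.4) with $T_*=2T$. ∎

### A.4 Step 4 — Travel along geodesics

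**Lemma A.5.** For each $\delta>0$, whp every pair $u,v\in\mathcal C$ admits $k\le T_*|uv|+\delta L$ with
$$\lambda_{\max}^{-k}A^k(u,v)\ge e^{-\alpha_*|uv|-\delta L}.$$

*Proof.* Fix two points of $\mathcal M$ and a minimising geodesic between them. Mark points along it at spacing $R$, and take their nearest vertices in $\mathcal C$. By the coupling, (A.4) fails for a given segment with probability at most $\eta_R+o(1)$, where $\eta_R\to0$ as $R\to\infty$.

Cross each failing segment by a shortest graph path, at bounded cost per step. On $\mathcal E_n$, the bound (A.1) holds for these segments with the same proof. By Cauchy–Schwarz, the expected number of such steps is at most $CL(\eta_R+o(1))^{1/2}$.

Now apply Markov's inequality, and let $n\to\infty$ and then $R\to\infty$. This proves the claim for the fixed pair, with $\lambda_*$ in place of $\lambda_{\max}$. A finite net of $\mathcal M$ and (A.2) extend it to all pairs. By Lemma A.3, the change of normalisation costs $e^{o(L)}$. ∎

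### A.5 Step 5 — Decay below the top of the spectrum

Call a vertex $u$ *$(\ell,m)$-decaying at energy $a$* if every $f\ge0$ with $af\le Af$ on $B(u,\ell)$ satisfies
$$f(u)\le e^{-m\ell}\max_{B(u,\ell)}f.$$
This property persists when $a$ increases.

**Lemma A.6 (Change of scale).** Let $V$ be the part of the component of $u$ that lies in $B(u,Y\ell)$. Suppose that:

- edges meeting $V$ have length at most $\ell$;
- $a-\lambda(V)>\Delta|V|^{1/2}e^{-m\ell}$;
- outside $J\ge1$ balls of radius $20\ell$, all vertices of $V$ are $(\ell,m)$-decaying at energy $a$.

Then $u$ is $(Y\ell,\,m(1-CJ/Y))$-decaying at energy $a$.

*Proof.* Restrict $f$ to the component of $u$, and put $N(r)=\max_{B(u,r)}f$. The resolvent of $A$ on $V\cap B(u,r)$ has nonnegative entries and norm at most $(a-\lambda(V))^{-1}$. Hence
$$N(r)\le\Theta\max_{r<|uv|\le r+\ell}f(v),\qquad \Theta=\frac{\Delta|V|^{1/2}}{a-\lambda(V)}<e^{m\ell}.$$

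Suppose that all vertices of $V$ in the shell $r-2\ell<|uv|\le r$ are decaying, and that $N(r)>0$. Then
$$N(r-2\ell)\le\Theta e^{-m\ell}N(r)<N(r).$$
So $N(r)$ is attained in the shell, and therefore $N(r)\le e^{-m\ell}N(r+\ell)$.

This holds for all but $CJ$ of the radii $r=\ell,2\ell,\dots,(Y-1)\ell$. For the others, use the monotonicity of $N$. ∎

Choose a deterministic $b_n$ with
$$\mathbb P(\lambda_{\max}<b_n)\le1/n\le\mathbb P(\lambda_{\max}\le b_n).$$
By Lemma A.3, $b_n\to\lambda_*$.

**Proposition A.7 (Sparse exceptions).** Fix $0<m<\alpha_*$. There are a constant $J$ and a scale $\ell\in[(\log n)^{1.2},(\log n)^{1.25}]$ such that whp the following holds in every ball of radius $\log^2n$. The vertices of $\mathcal C$ that are not $(\ell,m)$-decaying at energy $b_n-\bar g/2$ are covered by $J$ balls of radius $20\ell$.

*Proof.* We work first in the flat model, at energy $a=b_n-\bar g$.

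*Resonances are rare.* Take $\lfloor\sqrt n\rfloor$ disjoint charts on $\mathcal M$. In each, consider the event that the $\bar s$-large vertices of $B(x,\frac23\log^2n)$ have top eigenvalue above $b_n$. These events are independent, and on $\mathcal E_n$ each implies $\lambda_{\max}>b_n$. By the choice of $b_n$, one of them has probability at most $Cn^{-1/2}\log n$. The coupling gives
$$
\mathbb P\Big(\lambda\big(\mathcal C_\infty\cap B(0,\tfrac12\log^2n)\big)>b_n+\bar g\Big)\le2n^{-c_1}. \tag{A.7}
$$

For large $\ell\le(\log n)^{1.25}$, put $s(\ell)=\lfloor\min(\ell^{0.9},\bar s/2)\rfloor$. Then $g(s(\ell))\ge\sqrt{\bar g}$. We claim that the following hold outside an event of probability
$$
e^{-\ell^{0.9}}+n^{-c_1/2}. \tag{A.8}
$$

- $\Gamma^\circ(y,s(\ell))$ holds at all lattice points of $B(x,4\ell)$.
- The $s(\ell)$-large vertices of that ball lie in $\mathcal C_\infty$.
- $\lambda(\mathcal C_\infty\cap B(x,2\ell))\le a-g(s(\ell))/2$.

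Lemma A.1 covers the first two. If only the third fails, then by Lemma A.2 filling one of $O(\ell^d)$ sockets creates an eigenvalue above $b_n+\bar g$. Filling a given socket changes probabilities by the constant factor $\pi/(1-\pi)$. So (A.7) bounds this case by $C\ell^dn^{-c_1}$, which proves the claim.

*Induction on scales.* Fix a small $\delta>0$. For a large integer $Y$ and a much larger $\ell_0$, put
$$Y_j=2^jY,\qquad J_j=\lceil Y_j^{0.95}\rceil,\qquad \ell_{j+1}=Y_j\ell_j,$$
$$m_0=\alpha_*-\delta,\qquad m_{j+1}=m_j(1-CJ_j/Y_j).$$
We may arrange that $m_j\ge\alpha_*-2\delta$ and $Y_j\le\ell_j^{1/20}$ for all $j$.

Let $\mathcal G_j(x)$ be the event that $\Gamma^\circ(y,s(\ell_j))$ holds at all lattice points of $B(x,4\ell_j)$, and that all $s(\ell_j)$-large vertices of $B(x,\ell_j)$ are $(\ell_j,m_j)$-decaying. It depends only on the sample in $B(x,5\ell_j)$. Let $q_j$ be the supremum over $x$ of its failure probability.

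For the initial scale, let $u\in\mathcal C_\infty$ and $U=\mathcal C_\infty\cap B(u,\ell_0-s(\ell_0))$. Since $G_{\lambda_*}$ is finite, $\lambda(U)<\lambda_*$. For $a>\lambda(U)$, iterating $f\le Af/a$ gives
$$f(u)\le H_a(u)\max_{B(u,\ell_0)}f,$$
where $H_a(u)$ is the total $A/a$-weight of walks from $u$ stopped on leaving $U$.

By (A.3), whp as $\ell_0\to\infty$ we have $H_{\lambda_*}(u)\le e^{-(\alpha_*-\delta/2)\ell_0}$ for all such $u\in B(x,\ell_0)$. Also $H_a(u)$ is continuous at $a=\lambda_*$, and $a\to\lambda_*$. So $q_0\le e^{-Y}$ for a suitable fixed $\ell_0$ and all large $n$.

For the inductive step, note that
$$\log\frac1{g(s(\ell_{j+1}))}\le C\ell_{j+1}^{0.9}\le C\ell_j^{0.95}.$$
So the first two hypotheses of Lemma A.6 hold outside probability (A.8). The third holds unless $\mathcal G_j$ fails at $J_j$ points of an $\ell_j$-net that are more than $10\ell_j$ apart. Therefore
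$$q_{j+1}\le(CY_j^dq_j)^{J_j}+e^{-\ell_{j+1}^{0.9}}+n^{-c_1/2}.$$

Put $t_j=Y(\ell_j/\ell_0)^{0.9}$ and $\bar q_j=\max(e^{-t_j},n^{-c_1/2})$. For large $Y$ we have $3CY_j^d\bar q_j\le\bar q_j^{1/2}$ and $J_j/2\ge Y_j^{0.9}$. By induction, $q_j\le3\bar q_j$.

Stop at the first $j$ with $\ell_j\ge(\log n)^{1.2}$. Then $\ell_j=(\log n)^{1.2+o(1)}$ and $q_j\le3n^{-c_1/2}$.

*Return to $\mathcal M$.* Under the coupling, a subsolution at energy $b_n-\bar g/2$ is a flat subsolution at energy $a$, because $n^{-c_1}=o(\bar g)$. Take $\ell=\ell_j+1$ and $3\delta<\alpha_*-m$. The corresponding local event on $\mathcal M$ fails with probability at most $4n^{-c_1/2}$.

These events are independent at distance $12\ell$. The probability of $J$ separated failures in some ball of radius $2\log^2n$ is at most $Cn(n^{-c_1/2}\log^Cn)^J$. This tends to zero for a large constant $J$. ∎

### A.6 Step 6 — A single island wins

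Put $r=(\log n)^{1.3}$. For a ball $Q$ of radius $r$ on $\mathcal M$, define $V_Q$ with $s=\bar s$. Let $X_Q=\lambda(V_Q)$ if $\Gamma(y,\bar s)$ holds at all lattice points of $2Q$, and let $X_Q=0$ otherwise. This variable depends only on the sample in $3Q$.

**Lemma A.8 (Relative anti-concentration).** Uniformly in $Q$ and $t>0$,
$$\mathbb P(t\le X_Q<t+\bar g)\le o(1)\,\mathbb P(X_Q\ge t+\bar g)+n^{-9}.$$

*Proof.* Condition on the base configuration. There are $N\le Cr^d$ sockets in $3Q$. Fill each empty one independently with probability $\theta=(\log n)^{0.1-d}$, and call the new law $\mathbb P'$.

This cannot decrease $X_Q$. Outside probability $n^{-10}$, Lemma A.2 applies to the original configuration. Since $\theta\bar s^{\,d}\to\infty$, one of the sockets it provides is filled with conditional probability $1-o(1)$. Hence
$$\mathbb P'(X_Q\ge t+\bar g)\ge(1-o(1))\,\mathbb P(X_Q\ge t)-n^{-10}.$$

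Given the base configuration, $\log(d\mathbb P'/d\mathbb P)$ is a sum of $N$ independent terms of size $O(\theta)$. Its $\mathbb P'$-mean is $O(N\theta^2)$. We have
$$N\theta^2\log n\le C(\log n)^{1.2-0.7d}\to0.$$
By Hoeffding's inequality, the sum is $o(1)$ outside $\mathbb P'$-probability $n^{-10}$. So $\mathbb P'(E)\le(1+o(1))\mathbb P(E)+n^{-10}$ for every event $E$. The two bounds together prove the lemma. ∎

**Proposition A.9 (Separation).** Whp, $\lambda\big(\mathcal C\setminus B(z,10r)\big)\le\lambda_{\max}-\bar g/2$.

*Proof. Separated families have no ties.* Take a deterministic family of balls $Q$ with centres more than $7r$ apart. The variables $X_Q$ are independent. Put $Y_Q=\max_{Q'\ne Q}X_{Q'}$. By Lemma A.8, the probability that the two largest values are positive and differ by less than $\bar g$ is at most
$$
\sum_Q\mathbb P(0<Y_Q\le X_Q<Y_Q+\bar g)\le o(1)\sum_Q\mathbb P(X_Q\ge Y_Q+\bar g)+o(1)=o(1). \tag{A.9}
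$$
The last step holds because the events in the second sum are disjoint.

*Failure produces a tie.* Work on $\mathcal E_n$, on the event of Proposition A.7, and on $\{\lambda_{\max}\ge b_n\}$. Let $U\subset\mathcal C$ satisfy $\lambda(U)>\lambda_{\max}-\bar g/2$. Let $f\ge0$ be a top eigenvector on $U$, extended by zero, with maximum $f(u_0)=1$.

Then $\lambda(U)f\le Af$ everywhere, so $f\le e^{-m\ell}$ at every decaying vertex. Let $I$ be the graph component of $u_0$ among the non-decaying vertices. By Proposition A.7 its diameter is $O(\ell)=o(r)$. Testing with $f\mathbf 1_I$ gives
$$\lambda(I)\ge\lambda(U)-\Delta|I|e^{-m\ell}>\lambda_{\max}-\bar g .$$

Suppose the conclusion of the proposition fails. Apply this argument to $U=\mathcal C$, with $u_0=z$, and to $U=\mathcal C\setminus B(z,10r)$. Among the balls $Q$ centred on a fixed $r/2$-net, we find two with centres more than $7r$ apart and with $X_Q>\lambda_{\max}-\bar g$. Every $X_Q$ is at most $\lambda_{\max}$.

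Independently of the sample, mark each ball with probability $1/2$. Keep a marked ball if no other marked centre lies within $7r$ of its centre. The two balls just found are both kept with probability at least $c$, and then the kept family has a tie. By (A.9), failure has probability $o(1)$. ∎

### A.7 Step 7 — Combining the estimates

Put $\alpha=\alpha_*\nu^{-1/d}$ and $T_0=T_*\nu^{-1/d}$. Fix $m<\alpha_*$ arbitrarily close to $\alpha_*$. Apply Lemma A.6 to Proposition A.7, with $Y=\lfloor\log^2n/\ell\rfloor\to\infty$. Since $\ell\gg\log n$, whp both of the following hold.

- At energy $a_+=\lambda_{\max}(1+1/n)$, every vertex of $\mathcal C$ is $(Y\ell,m-o(1))$-decaying.
- At energy $a_-=\lambda_{\max}-\bar g/4$, the same holds for every vertex farther than $2\log^2n$ from $z$. This uses Proposition A.9.

**Part (c).** Let $\varphi$ be a unit eigenvector whose eigenvalue has modulus at least $a_-$. Then $a_-|\varphi|\le A|\varphi|$. Iterating the decay estimate until it reaches $B(z,2\log^2n)$ gives
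$$|\varphi(u)|\le e^{-m|uz|+o(L)} .$$
The spectral theorem now yields
$$
\lambda_{\max}^{-k}A^k(u,v)\le e^{-m(|uz|+|zv|)+o(L)}+e^{-k\bar g/(4\Delta)}.
$$
For $k\ge n^{1/d+\gamma}$ the last term is negligible.

In the other direction, travel from $u$ to $z$, and from $z$ to $v$, by Lemma A.5. Spend the remaining $j$ steps on a loop at $z$. For even $j$,
$$\lambda_{\max}^{-j}A^j(z,z)\ge\psi_z^2\ge1/|\mathcal C|,$$
and one self-loop corrects the parity.

The upper bound on $\psi$ is the case $\varphi=\psi$ above. The lower bound follows from Lemma A.5 and $\psi_u\ge\lambda_{\max}^{-k}A^k(u,z)\psi_z$.

**Part (a).** The function $f=\sum_k a_+^{-k}A^k(\cdot,v)$ is at most $2n$, and it satisfies $a_+f=Af$ away from $v$. So $f(u)\le e^{-m|uv|+o(L)}$. For $k\le n$ we have $\lambda_{\max}^{-k}A^k(u,v)\le e\,f(u)$, which proves (a) at these depths. For $k>n$, use (c) and the triangle inequality.

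**Part (b).** By (a), only a lower bound on the walk sum is needed. Fix a small $\eta>0$. Lemma A.3 gives a set $I\subset\mathcal C$ within distance $\eta L$ of $u$, with $\lambda(I)\ge\lambda_{\max}-2\eta$. Let $w$ maximise a nonnegative top eigenvector on $I$. Then $A^j(w,w)\ge\lambda(I)^j/|I|$ for even $j$.

Travel from $u$ to $w$, and from $w$ to $v$, by Lemma A.5. Since $T_1>T_0\operatorname{diam}_\rho$, this takes fewer than $k$ steps when $\eta$ is small. Spend the remaining steps on a loop at $w$. The total cost is at most $\alpha_*|uv|+C\eta(1+T_2)L$. Let $\eta\to0$. ∎

**Proof of Corollary 3.2.** Suppose such sequences exist. By Lemma A.1, $\mathcal C$ has density bounded above and below in every macroscopic ball. So for each small $r>0$, the event $d_\rho(x_I,x_J)\in[r,2r]$ has probability bounded away from zero. Part (a) then gives
$$\alpha r\limsup_n c_nn^{1/d}\le Cr^2.$$
Hence $c_nn^{1/d}\to0$.

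On $\mathcal E_n$, every finite entry of $D^{(k)}$ is at most $CL$, whatever $k$ is. For $k=O(L)$ this holds because each step has bounded cost. For larger $k$, follow shortest graph paths through $z$ and wait there. So $c_nD^{(k_n)}_{IJ}$ is whp either infinite or $o(1)$, a contradiction. ∎

## B Proof of Theorem 3.3

For the Gaussian kernel we work at a fixed energy $\lambda>\lambda_*$, where no resonance estimate is needed.

Lemmas A.1, A.3 and A.6 do not use ellipticity. The coupling also persists. Indeed $-\log A_{uv}\le\max(\sigma_u/\sigma_v,\sigma_v/\sigma_u)$, and all bandwidths in a chart exceed $n^{-1/(10d)}$ outside probability $o(n^{-c_1})$.

**Weighted distance.** Give each edge the cost $2\log(2\Delta/A_{uv})$, and let $d_{\rm w}$ be the resulting path distance. We claim that, outside probability $R^{-5}$,
$$
d_{\rm w}(u,v)\le C(|uv|+\sqrt R)\qquad\text{for all }u,v\in\mathcal C_\infty\cap B(x,R). \tag{B.1}
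$$
The same holds in $\mathcal C$, on $\mathcal E_n$, for $R\le CL$.

Call an edge *strong* if its weight is at least $e^{-M^2}$. The edges supplied by (R1) and (R2) are strong, since their ends have bandwidth at least $\xi$. So the proof of Lemma A.1(2), without the final shortening, applies to the strong subgraph and gives paths of $O(Ks)$ edges. By the proof of (3), that subgraph has an $s$-large vertex in $B(x,s/2)$.

Take $s=\lceil\log R\rceil$. For large $K$, outside probability $R^{-5}$, the events $\Gamma(y,s)$ hold throughout $B(x,3R)$ and all bandwidths there exceed $R^{-1/4}$. Every edge there then costs at most $CR^{1/4}\log R$. Join $u$ and $v$ to the large strong component in $O(s)$ steps, and travel inside it. This proves (B.1), which replaces both (A.1) and (A.2).

**The exponent.** Fix $\lambda\in(\lambda_*,2\Delta)$. Then $G_\lambda(u,u)\le\lambda/(\lambda-\lambda_*)$. The killed chain has $p(u,v)\ge(A_{uv}/2\Delta)^2$, so $d_\lambda\le d_{\rm w}$. The proof of (A.3) therefore applies.

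In the positivity argument, require also of a nice cell that all points within $2C_0s$ of its centre, added points included, are separated by a small constant. This local condition has probability as close to one as we wish, and it bounds the relevant weights below. So (A.6) holds uniformly in $\lambda$. Since $\alpha(\lambda)$ is nondecreasing,
$$\alpha_*:=\lim_{\lambda\downarrow\lambda_*}\alpha(\lambda)>0 .$$

**Upper bound on $D$.** We have $\sum_{k>j}\lambda^{-k}A^k(u,v)\le C_\lambda(\lambda_*/\lambda)^j$. So (A.3) gives (A.4), with $\alpha(\lambda)$ in place of $\alpha_*$ and some $T_\lambda<\infty$ in place of $T_*$.

Repeat Step 4 and the proof of part (b), using $d_{\rm w}$. For $k\sim Tn^{1/d}$ and $T$ large in terms of $\lambda$, whp
$$D^{(k)}_{uv}\le\alpha(\lambda)|uv|+o(L)\qquad\text{for all }u,v\in\mathcal C.$$
Choose $\lambda$ so that $\alpha(\lambda)$ is close to $\alpha_*$.

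**Lower bound on $D$.** Fix $\lambda_*<\lambda'<\lambda''<2\Delta$. Run the induction of Proposition A.7 at flat energy $\lambda'$. The gap required by Lemma A.6 is now automatic, since $\lambda(V)\le\lambda_*$.

Transfer the result to $\mathcal M$ at energy $\lambda''$, where Lemma A.3 supplies the gap. The proof of part (a) gives, whp,
$$A^k(u,v)\le(\lambda'')^k\,e^{-\alpha_*|uv|+o(L)}.$$
For fixed $T$, let $\lambda''\downarrow\lambda_*$. This proves Theorem 3.3 with $\alpha=\alpha_*\nu^{-1/d}$. ∎
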